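# Large-Sample Theory of Cardinality Matching via Selective Data Removal

Claude

*Autonomous unpublished manuscript*

## Abstract

Cardinality matching prepares an observational study by deleting as few units as possible until the treated and control groups have equal sizes and balanced covariate means. The method has been in use since 2014, but the limiting distribution of its estimator has remained unknown. We determine it for continuous covariates when both groups must be trimmed. Optimal matches essentially delete the units beyond a threshold of a linear score, and changing $j$ decisions near that threshold costs only about $j^2/n$ units. Rounding the sample size to an integer therefore leaves about $\sqrt n$ decisions free. We prove that there are $e^{\Theta(\sqrt n)}$ exactly optimal matches and identify the constant. Their rescaled estimates fill a random interval $G\pm c\sqrt U$, where $G$ is Gaussian and $U$ is an independent uniform variable. The choice among optimal matches can thus matter as much as sampling error, at every sample size. Breaking ties at random, or by proximity to the linear relaxation, restores a Gaussian limit. In a Gaussian example with no treatment effect, some optimal match is significant at the 5% level with limiting probability about 0.40.

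## 1 Introduction

Treated and untreated subjects in an observational study usually differ before treatment. Cardinality matching (Zubizarreta et al., 2014) addresses this by deletion alone. An integer program finds the largest equal-sized groups whose covariate means agree within set tolerances, and the analyst then compares average outcomes. The result is easy to explain but hard to analyze. Whether a unit is kept depends on every other unit, and the program rarely has a single solution. Existing limit theorems concern matches built from pairwise distances, or matches that may reuse units. We know of none for the cardinality matching program.

Our starting point comes from machine unlearning. Allouah et al. (2025) move a sample mean toward a reference by deleting points in order of a score. They gain a square over random deletion, because the effect of the remaining points is bounded by their number times their largest score, and these two factors shrink together. A similar square appears at the edge of a matched sample and helps to answer the following question: *what does cardinality matching estimate, and how is its estimate distributed?*

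The $j$ units closest to the deletion threshold have scores of order $j/n$. Changing their status therefore costs about $j^2/n$ units of sample size. The number of pairs is an integer, so a fraction of one pair is always left unspent. That fraction pays for about $\sqrt n$ changes, which is enough to move the estimate by the order of its standard error.

**Contributions.**

- *Frontier and estimand:* We identify the population that the method retains. Whenever both groups are trimmed, no model for the propensity score protects the estimator from bias.
- *Limit law:* We find the joint limit of the estimates from all optimal matches, and from all matches a fixed number of pairs short of optimal (Theorem 6). This is the main result.
- *Number of optima:* We count the optimal matches to exponential order and show that a uniformly random one is asymptotically normal (Theorem 5).
- *Algorithm:* We give a tie-breaking rule that is exactly optimal and asymptotically normal. For bounded covariates it needs one linear program and polynomially many feasibility checks, with probability tending to one (Theorem 7).

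### 1.1 Related Work

**Asymptotics of matching.** Abadie and Imbens (2006, 2012) derived limit laws for distance-based matching. Sävje (2022) showed that propensity score matching without replacement can be inconsistent. Guo and Rothenhäusler (2023) and Jin (2026) study inference after inexact matching. The closest positive result is due to Wang and Zubizarreta (2023), who prove root-$n$ consistency and efficiency for balance-constrained matching with replacement. Reusing units lets a match imitate weighting. Cardinality matching uses each unit at most once, and this produces the threshold studied here.

**Frontiers and multiple optima.** King et al. (2017) study the trade-off between balance and sample size on a given dataset. Tarr and Imai (2025) observed that the dual of the support vector machine relaxes a largest-balanced-subset problem. Our Proposition 1 is a population form of that duality, and of the Neyman–Pearson lemma of Dantzig and Wald (1951). Morucci et al. (2022) and Coker et al. (2021) compute how far equally acceptable analyses of one dataset can disagree. We obtain the order and the limiting distribution of this disagreement.

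**Random integer programs.** Dyer and Frieze (1989) and Borst et al. (2023) round linear relaxations by flipping variables of small reduced cost. We borrow that device and the identity behind it. Their objectives have continuous random coefficients, and their integrality gaps vanish. Our objective is a count, so the gap persists, and we describe the whole optimal set that it creates.

## 2 Cardinality Matching: Definition and Implications

**Problem Statement.** We observe i.i.d. units $O_i=(Z_i,X_i,Y_i)$, $1\le i\le n$. Here $Z=+1$ marks treated units, $Z=-1$ marks controls, $X\in\mathbb R^d$ holds the covariates and $Y\in\mathbb R$ is the outcome. Write $\pi_z=\mathbb P(Z=z)$.

**Definition 1 (Cardinality Matching).** A vector $s\in\{0,1\}^n$ is a *match with $k$ pairs* if $\sum_{Z_i=1}s_i=\sum_{Z_i=-1}s_i=k$. It is *balanced* if
$$I_j(s):=\sum_i s_iZ_iX_{ij}\quad\text{satisfies}\quad |I_j(s)|\le k\,\delta_{n,j},\qquad j=1,\dots,d.$$
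Its estimate is $\hat\tau(s)=k^{-1}\sum_i s_iZ_iY_i$. Let $M_n$ be the largest number of pairs in a balanced match, and let $\mathcal M_n(t)$ be the set of balanced matches with $M_n-t$ pairs. The *optimal* matches form $\mathcal M_n(0)$.

*Fractional* matches are defined in the same way, with $s\in[0,1]^n$ and real $k$. The following conditions hold throughout.

**Assumption 1.**

1. $\mathbb P(Z=z,X\in dx)=p_z(x)\,dx$, where $p_{\pm1}$ are continuous on $\mathbb R^d$ and positive on exactly the same connected open set $\mathcal X$.
2. The law of $Y$ given $(Z,X)=(z,x)$ is weakly continuous in $x\in\mathcal X$, and
$$p_z(x)\,\mathbb E[1+|x|^4+Y^4\mid z,x]\le c\,(1+|x|)^{-d-1}.$$
3. $\delta_n=\delta+o(n^{-1/2})$ for a fixed $\delta\in[0,\infty)^d$, and $n\delta_{n,j}\to\infty$ for every $j$.

The last condition allows fixed tolerances as well as vanishing ones such as $n^{-3/4}$. All proofs are in Appendix A.

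**Balance–Size Trade-off.** In the population, a selection is a function $s(Z,X)\in[0,1]$. It is feasible if $\mathbb E[sZ]=0$ and $|\mathbb E[sZX_j]|\le\delta_j\,\mathbb E[s]/2$ for all $j$. Let $m$ be the largest feasible value of $\mathbb E[s]/2$.

**Proposition 1 (Pareto Frontier).** *Define the score*
$$r_{a,b}(Z,X)=1+\tfrac12\sum_j\delta_j|b_j|-Z(a+b^\top X).$$
*Then $2m=\min_{a,b}\mathbb E[(r_{a,b})_+]>0$. Suppose that $m<\min_z\pi_z$, and let $r$ be the score of a minimizer $(a,b)$. Then $b\ne0$, and $s^*=\mathbf 1\{r>0\}$ is the almost surely unique optimal selection. Moreover, $\mathbb E[s^*ZX_j]=\operatorname{sign}(b_j)\,\delta_jm$ whenever $b_j\neq0$.*

The population solution is thus a selective removal. It discards the treated units beyond one hyperplane and the controls beyond a parallel one.

**Downstream Estimand.** The contrast in the retained population is
$$\tau^*=\mathbb E[s^*ZY]/m=\mathbb E[Y\mid Z=1,\,r>0]-\mathbb E[Y\mid Z=-1,\,r>0].$$

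**Proposition 2 (Estimand).** *Let $m<\min_z\pi_z$.*

1. *If $\delta=0$, treatment is unconfounded given $X$, and $\mathbb E[Y\mid Z=-1,X]$ is affine, then $\tau^*$ is the average effect on the retained treated units.*
2. *Whatever the law of $(Z,X)$, there is a bounded continuous $f$ such that the outcome $Y=f(X)$, which treatment does not affect, has $\tau^*\ne0$.*

By contrast, entropy balancing of the same means is also consistent when the propensity score is logistic in $X$ (Zhao and Percival, 2017).

When one group is plentiful, the other can be kept whole, and the population optimum need not be unique. The program then does not determine even an estimand.

**Proposition 3 (Plentiful Controls).** *Suppose that the optimal selection is not almost surely unique, and that $\operatorname{Var}(Y\mid Z,X)>0$ almost surely. Then there is $c>0$ such that, with probability tending to one, two optimal matches have estimates that differ by at least $c$.*

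## 3 Algorithms and Limit Laws

We now consider the case in which both groups lose units.

**Assumption 2.** We have $m<\min_z\pi_z$. If $\delta_j>0$ and $b_j=0$, then $|\mathbb E[s^*ZX_j]|<\delta_jm$.

The second sentence is strict complementarity, and it is vacuous when $\delta=0$. Let $J=\{j:b_j\ne0\text{ or }\delta_j=0\}$ index the binding constraints. With $\operatorname{sign}(0)=0$, put
$$V=\Big(Z,\ \big(ZX_j-\tfrac12\operatorname{sign}(b_j)\delta_j\big)_{j\in J}\Big),\qquad W=ZY-\tfrac12\tau^*.$$

The limit depends on the units at the threshold. Let $q$ be the density of $r$ at zero, and let $\nu(f)=q\,\mathbb E[f(O)\mid r=0]$. Appendix A.3 defines $\nu$ by an integral and shows that $H=\nu(VV^\top)$ is invertible. Regress $W$ on $V$ at the threshold:
$$\beta=H^{-1}\nu(VW),\qquad R=W-\beta^\top V,$$
$$\rho^2=\nu(R^2),\qquad \bar\rho^{\,2}=\nu\big(\mathbb E[R\mid Z,X]^2\big),\qquad v=\mathbb E[s^*R^2]/m^2.$$

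Finally, let $\tilde k_n$ be the largest number of pairs in a balanced fractional match. It is the value of a linear program. Set
$$G_n=\frac1{m\sqrt n}\sum_i s_i^*R_i,\qquad U_n=\tilde k_n-\lfloor\tilde k_n\rfloor,\qquad T_n(s)=\sqrt n\,\big(\hat\tau(s)-\tau^*\big).$$

**Proposition 4 (Integrality Gap).** *With probability tending to one, $M_n=\lfloor\tilde k_n\rfloor$. Moreover, $(G_n,U_n)$ converges in law to $(G,U)$, where $G\sim\mathcal N(0,v)$ and $U\sim\mathrm{Unif}(0,1)$ are independent.*

| Choice among optimal matches | Limit of $T_n$ |
|---|---|
| Uniformly random (Thm. 5) | $G$ |
| Most extreme, without seeing outcomes (Thm. 6) | $G\pm(2\bar\rho/m)\sqrt U$ |
| Most extreme, after seeing outcomes (Thm. 6) | $G\pm(2\rho/m)\sqrt U$ |
| Closest to the linear relaxation (Thm. 7) | $G$ |

*Table 1: Every row solves the same integer program exactly. Only the tie-breaking differs.*

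### 3.1 Random Tie-Breaking

The baseline treats all optimal matches alike.

**Algorithm (Random Tie-Breaking).**

1. Draw $s$ uniformly from $\mathcal M_n(0)$.
2. Report $\hat\tau(s)$.

**Theorem 5 (Random Tie-Breaking).** *Under Assumptions 1 and 2, for every fixed integer $t\ge0$,*
$$\frac{\log|\mathcal M_n(t)|}{\sqrt n}=2\pi\sqrt{\frac{q\,(t+U_n)}3}+o_p(1).$$
*A uniformly random $s\in\mathcal M_n(t)$ satisfies $T_n(s)=G_n+o_p(1)$.*

The exponent has the form $\pi\sqrt{2N/3}$ of the partition formula of Hardy and Ramanujan (1918), with $N=2qn(t+U_n)$. Here $N$ is the unspent sample size, measured in units of the mean spacing $1/(qn)$ between scores.

### 3.2 Selective Tie-Breaking

A solver has no obligation to return a typical optimum. To see how much this can matter, we spend the leftover fraction of a pair in one direction.

**Algorithm (Selective Tie-Breaking).**

1. Compute $M_n$ and fix a number $t\ge0$ of pairs to give up.
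2. Report the largest, or the smallest, value of $\hat\tau$ on $\mathcal M_n(t)$.

Call a rule *blind* if it uses only $(Z_i,X_i)_{i\le n}$ and independent randomness.

**Theorem 6 (Selective Tie-Breaking).** *Under Assumptions 1 and 2, fix an integer $t\ge0$.*

1. *The Hausdorff distance between $\{T_n(s):s\in\mathcal M_n(t)\}$ and*
$$\Big[\,G_n-\frac{2\rho}m\sqrt{t+U_n},\ \ G_n+\frac{2\rho}m\sqrt{t+U_n}\,\Big]$$
*tends to zero in probability.*
2. *Every blind rule $s\in\mathcal M_n(t)$ satisfies $|T_n(s)-G_n|\le(2\bar\rho/m)\sqrt{t+U_n}+o_p(1)$. For each sign, some blind rule satisfies $T_n(s)=G_n\pm(2\bar\rho/m)\sqrt{t+U_n}+o_p(1)$.*

Consequently, all blind exact solvers share one limit law if and only if $\bar\rho=0$. This can fail in a correctly specified linear model. Suppose that both outcome regressions are affine. If $\bar\rho=0$, each of them agrees along its threshold hyperplane with a common linear function, up to a constant. Their slopes then differ by a multiple of $b$. Effect modification in any other direction gives $\bar\rho>0$.

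### 3.3 Anchored Tie-Breaking

We do not know how to sample a uniform optimum efficiently. The following rule has the same limit.

**Algorithm (Anchored Tie-Breaking).**

1. Compute an optimal vertex $\tilde s$ of the linear relaxation.
2. Return an optimal match that differs from $\tilde s$ in the fewest coordinates.

**Theorem 7 (Anchored Tie-Breaking).** *Under Assumptions 1 and 2, the output satisfies $T_n(s)=G_n+o_p(1)$. With probability tending to one, it differs from $\tilde s$ in at most $c\,(1+\max_i|X_i|)$ coordinates, where $c$ depends only on $\delta$ and the law of $(Z,X)$.*

For bounded covariates this distance is a constant. One can then enumerate binary vectors by distance from $\tilde s$ and stop at the first balanced match with $\lfloor\tilde k_n\rfloor$ pairs. With probability tending to one this takes polynomially many checks, and the relaxation certifies that the result is optimal.

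## 4 A Gaussian Case Study

All constants can be evaluated in the Gaussian location model used by Allouah et al. (2025). The numbers below come from the limit formulas, not from simulation.

**Frontier.** Let $d=1$, $\pi_{\pm1}=1/2$, $\delta=0$ and $X\mid Z\sim\mathcal N(Z\mu,1)$ with $\mu>0$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Let $\zeta$ solve $\varphi(\zeta)/\Phi(\zeta)=\mu$, and put $x_0=\zeta+\mu>0$.

The selection $\mathbf 1\{ZX<x_0\}$ is feasible, because $\mathbb E[ZX;\,ZX<x_0]=\mu\Phi(\zeta)-\varphi(\zeta)=0$. Its mass equals $\mathbb E[r_+]$ for $r=1-ZX/x_0$, so it is optimal by Proposition 1. Hence $m=\Phi(\zeta)/2$ and $q=x_0\varphi(\zeta)$.

**Range of optimal estimates.** Let $Y$ be an affine function of $X$ plus independent standard normal noise. Then $\tau^*=0$, $v=2/m$ and $\rho^2=q$. The interval of Theorem 6 has half-width $2\sqrt{x_0\mu\,(t+U)}$ standard errors.

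Take $\mu=\sqrt{2/\pi}$, so that half the sample is kept. The half-width is then $\sqrt{8(t+U)/\pi}$. Some exactly optimal match is significant in the two-sided 5% $z$-test with limiting probability
$$\int_0^1 2\,\Phi\big(\sqrt{8u/\pi}-1.96\big)\,du\approx0.40.$$
If two pairs may be given up, the half-width exceeds $1.96$ and the limiting probability is one.

**Low divergence.** Before matching, the two covariate laws are at total variation distance $\Delta=2\Phi(\mu)-1$. After matching, the treated density is the larger one exactly on $(-\infty,-x_0)\cup(0,x_0)$. The distance therefore becomes
$$\big(\Delta-\Phi(-\zeta)+2\Phi(-\zeta-2\mu)\big)/\Phi(\zeta).$$
As $\mu\to0$ we have $\zeta\to\infty$ and $\zeta\mu\to0$, so $\Phi(-\zeta-2\mu)/\Phi(-\zeta)\to1$. For small $\mu$, matching thus equalizes the means while moving the two distributions further apart.

## 5 Conclusion and Future Work

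When both groups are trimmed, the cardinality matching program determines its estimate only up to an error of the same order as sampling noise. We have found the exact law of this ambiguity, together with two tie-breaking rules that remove it. The tie-breaking rule should therefore be specified as part of the study design.

**Distributional assumptions.** We treat a fixed number of continuous covariates. Discrete covariates add lattice constraints, which may change the law of the integrality gap. Two borderline cases are also not covered: failure of strict complementarity, and a unique population optimum that keeps one group whole.

**From optimal sets to solvers.** Theorem 6 describes everything an exact solver could return. It does not say where in the interval a particular branch-and-bound code lands.

## A Proofs

### A.1 Pareto Frontier and Estimand

*Proof of Proposition 1.* For any selection $s$,
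$$\mathbb E[s\,r_{a,b}]=\mathbb E[s]-a\,\mathbb E[sZ]+\sum_j\Big(\tfrac12\delta_j|b_j|\,\mathbb E[s]-b_j\,\mathbb E[sZX_j]\Big).\tag{1}$$
The infimum over $(a,b)$ is $\mathbb E[s]$ if $s$ is feasible, and $-\infty$ otherwise. The maximum over $s$ is $\mathbb E[(r_{a,b})_+]$. Selections form a weak-$*$ compact convex set. Expression (1) is continuous and linear in $s$, and continuous and convex in $(a,b)$. The minimax theorem (Sion, 1958) gives $2m=\inf_{a,b}\mathbb E[(r_{a,b})_+]$.

This objective is at least $\mathbb E[(-Z(a+b^\top X))_+]$. The latter is continuous and positively homogeneous, and it is positive off the origin because the groups share the support $\mathcal X$. So the infimum is attained. It is positive because
$$r_{a,b}(1,x)+r_{a,b}(-1,x)\ge2.\tag{2}$$

If $b=0$, then (2) shows that the objective is at least $2\min_z\pi_z$. Hence $m<\min_z\pi_z$ forces $b\ne0$, and then $\mathbb P(r=0)=0$. Any optimal $s$ satisfies
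$$2m=\mathbb E[s]\le\mathbb E[sr]\le\mathbb E[r_+]=2m.$$
Equality in the second inequality gives $s=s^*$. Equality in the first makes every term of the sum in (1) vanish. ∎

*Proof of Proposition 2.* If $\delta=0$, the retained groups have equal covariate means. The affine control regression therefore has the same average over both. By unconfoundedness, its average over the retained treated units is their mean untreated outcome. This gives the first claim.

Since $m<\pi_1$, the open set $\{x\in\mathcal X:r(1,x)<0\}$ is nonempty. On it no treated unit is kept, while by (2) every control is kept. Any nonzero continuous $f\ge0$ with compact support in this set gives $\tau^*<0$. ∎

### A.2 Plentiful Controls

*Proof of Proposition 3.* By Proposition 1, $m=\min_z\pi_z$. By symmetry take $m=\pi_1$, so that optimal selections keep all treated units. Let $\bar s$ be the average of two distinct optimal selections. For small $\eta>0$, the event
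$$E=\{Z=-1,\ |X|\le1/\eta,\ \eta\le\bar s\le1-\eta\}$$
has positive probability. The functions $1,X_1,\dots,X_d,Y$ are linearly independent on $E$. So there is a bounded $\mathbb R^{d+2}$-valued function $f(O)$, vanishing off $E$, for which $\mathbb E[(1,X,Y)f^\top]$ is invertible.

Off $E$, draw $s_i\in\{0,1\}$ independently with mean $\bar s_i$. On $E$, put $s_i=\bar s_i+\alpha^\top f(O_i)$, where $\alpha$ ranges over a fixed ball small enough that $s_i\in[0,1]$. The affine map
$$\alpha\mapsto n^{-1}\sum_is_iZ_i(1,X_i,Y_i)$$
converges in probability to an invertible one. With probability tending to one, its image therefore contains a ball of fixed radius $c'$ around $(0,\mathbb E[\bar sZX],\mathbb E[\bar sZY])$.

Let $n_1$ be the number of treated units. Clip the vector $n\,\mathbb E[\bar sZX]$ to the box $|y_j|\le n_1\delta_{n,j}-(d+2)/\eta$, and call the result $y$. The box is nonempty with probability tending to one, and $y/n\to\mathbb E[\bar sZX]$ in probability. We thus obtain two fractional matches with $n_1$ pairs and imbalance $y$ whose outcome sums differ by $c'n$.

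Replace each by a vertex of the polytope of vectors in $[0,1]^n$ with the same $d+2$ sums and the same coordinates off $E$. A vertex has at most $d+2$ fractional coordinates, and their sum is an integer. Round them while preserving that sum. Each $I_j$ changes by at most $(d+2)/\eta$, and the outcome sum changes by at most $(d+2)\max_i|Y_i|=o_p(n)$. Both matches are balanced and keep every treated unit, so both are optimal. ∎

### A.3 Units Near the Threshold

From now on Assumption 2 holds. With $\lambda=(a,(b_j)_{j\in J})$ we have $r=1-\lambda^\top V$. Put $\xi=(V,R)$. Proposition 1 and the definition of $\tau^*$ give $\mathbb E[s^*\xi]=0$.

Fix $j_0$ with $b_{j_0}\ne0$, and let $x'$ denote the other $d-1$ coordinates of $x$. For $h\in\mathbb R$ define
$$\nu_h(f)=\frac1{|b_{j_0}|}\sum_z\int p_z(x)\,\mathbb E[f(O)\mid z,x]\,dx',$$
where $x_{j_0}$ is determined by $r(z,x)=h$. Then $\mathbb E[F(r,O)]=\int\nu_h(F(h,\cdot))\,dh$. We set $\nu=\nu_0$ and $q=\nu(1)$.

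**Lemma 8 (Local Law of Large Numbers).** *Both hyperplanes $\{r(z,\cdot)=0\}$ meet $\mathcal X$, $q>0$, and $H$ is positive definite. Let $F(w,o)$ be measurable and continuous in $o$, with $|F|+F^2\le c(1+|o|^4)/(1+w^2)$. Then, in probability,*
$$n^{-1/2}\sum_iF(\sqrt n\,r_i,O_i)\to\int\nu(F(w,\cdot))\,dw.$$

*Proof.* Since $0<m<\pi_z$, the function $r(z,\cdot)$ takes both signs on the connected set $\mathcal X$. So it vanishes somewhere in $\mathcal X$, and $q>0$.

Suppose that $\alpha^\top V=0$ holds $\nu$-almost everywhere. For each $z$, this affine function of $x$ vanishes on a relatively open part of the hyperplane, so it equals $c_z\,r(z,x)$. Comparing slopes gives $c_1=c_{-1}$. Thus $(\alpha+c_1\lambda)^\top V=c_1$ identically. The constant $1$ and the coordinates of $V$ are linearly independent functions of $(z,x)$. Hence $c_1=0$ and $\alpha=0$, and $H$ is positive definite.

By Assumption 1, $\sup_h\nu_h(1+|O|^4)<\infty$. Let $f$ be continuous with $f^2\le c(1+|o|^4)$. Then $p_z(x)\,\mathbb E[f\mid z,x]$ is continuous on $\mathcal X$, by weak continuity and uniform integrability. It is also $O(\sqrt{p_z(x)})$ by Cauchy–Schwarz, so it is continuous on all of $\mathbb R^d$. Dominated convergence gives $\nu_h(f)\to\nu(f)$ as $h\to0$.

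The sum in the lemma has mean $\int\nu_{w/\sqrt n}(F(w,\cdot))\,dw$, which converges to the stated limit by dominated convergence. Its variance is at most $n^{-1/2}\int\nu_{w/\sqrt n}(F(w,\cdot)^2)\,dw$, which tends to zero. ∎

By the definition of $\beta$, the matrix $\Omega:=\nu(\xi\xi^\top)$ equals $\operatorname{diag}(H,\rho^2)$. For $s\in[0,1]^n$, define its *cost* and *displacement* by
$$C(s)=\sum_i|r_i|\,|s_i-s_i^*|,\qquad D(s)=(D_V(s),D_R(s))=n^{-1/2}\sum_i(s_i-s_i^*)\,\xi_i.$$
Both are affine in $s$ on the cube. For $\gamma>0$ let
$$\Lambda_n(\theta,\gamma)=n^{-1/2}\log\sum_{s\in\{0,1\}^n}\exp\big(\sqrt n\,(\theta^\top D(s)-\gamma C(s))\big).$$

The sum factorizes over units. So $\Lambda_n$ has the form of Lemma 8, with
$$F(w,o)=\log\big(1+e^{-\operatorname{sign}(w)\theta^\top\xi-\gamma|w|}\big)\le\big(|\theta^\top\xi|-\gamma|w|/2\big)_++e^{-\gamma|w|/2}.$$
This bound verifies the hypothesis of the lemma. For every real $y$,
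$$\int_0^\infty\big[\log(1+e^{y-w})+\log(1+e^{-y-w})\big]\,dw=\frac{y^2}2+\frac{\pi^2}6,$$
since both sides have derivative $y$ and agree at $y=0$. Therefore, in probability,
$$\Lambda_n(\theta,\gamma)\to\Lambda(\theta,\gamma):=\frac1\gamma\Big(\frac12\theta^\top\Omega\theta+\frac{q\pi^2}6\Big).\tag{3}$$

Next set
$$A_n=\sum_i(r_i)_+,\qquad S_n=n^{-1/2}\sum_is_i^*V_i,\qquad \epsilon_n=\sum_j|b_j|(\delta_{n,j}-\delta_j)=o(n^{-1/2}),$$
$$L_n=\frac{A_n-\frac12S_n^\top H^{-1}S_n}{2-\epsilon_n}.$$

**Lemma 9 (Joint Limit).** *The triple $(S_n,G_n,L_n-\lfloor L_n\rfloor)$ converges in law to $(S,G,U)$. Here $(S,G)$ is centered Gaussian, $\operatorname{Var}G=v$, and $U$ is an independent uniform variable on $(0,1)$.*

*Proof.* For an integer $l\ne0$ and any vector $\alpha$,
$$\mathbb E\exp\Big(\frac{2\pi\mathrm i\,l\,r_+}{2-\epsilon_n}+\frac{\mathrm i\,s^*\alpha^\top\xi}{\sqrt n}\Big)\to\mathbb E\,e^{\pi\mathrm i\,l\,r_+}.$$
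The limit has modulus less than one, because $r$ has a density and $\mathbb P(r>0)>0$. So the $n$-th power of the left side tends to zero. For $l=0$ the central limit theorem applies. Hence $A_n/(2-\epsilon_n)$ modulo one is asymptotically uniform and independent of $(S_n,G_n)$. Translating on the circle by a continuous function of $S_n$ preserves this property. ∎

**Passing to almost sure limits.** We use the extended Skorokhod coupling (Kallenberg, 2002, Corollary 6.12). It states that if Polish-valued statistics of a sequence of datasets converge in law, then the datasets can be coupled so that these statistics converge almost surely. We apply it to the following countable list:

- the triple of Lemma 9;
- $A_n/n\to2m$, $\ n^{-1}\sum_i|X_i|^2\to\mathbb E|X|^2$, and $n^{-1/4}\max_i|O_i|\to0$;
- the limits (3) for rational $(\theta,\gamma)$;
- the limits of Lemma 8 for $F=\mathbf 1\{|w|\le2K\}(1+R^2)$ and $F=\mathbf 1\{K<\pm w<2K\}\chi$, where $K\in\mathbb N$ and $\chi$ ranges over the countably many functions fixed in Appendix A.5.

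The rest of the argument is deterministic unless stated otherwise. It runs along one realization on which all these limits hold and $0<U<1$. Limits proved under this coupling give the corresponding statements in probability or in law for the original samples.

Each $\Lambda_n$ is convex, so (3) holds for all $\theta$ and all $\gamma>0$ (Rockafellar, 1970, Theorem 10.8). Write $c_S=\frac12S^\top H^{-1}S$ and $\theta_u=(-H^{-1}S,u)$. Then
$$\Omega\theta_u=(-S,\,u\rho^2),\qquad \tfrac12\theta_u^\top\Omega\theta_u=c_S+\tfrac12u^2\rho^2.$$

### A.4 The Cost of a Match

Let $s$ be a fractional match with $k$ pairs, balanced or not. For $b_j\ne0$, define the slack $\sigma_j(s)=k\delta_{n,j}-\operatorname{sign}(b_j)I_j(s)$. Constraint $j$ says exactly that $0\le\sigma_j\le2k\delta_{n,j}$. Put $\sigma(s)=\sum_{b_j\neq0}|b_j|\sigma_j(s)$.

By the definition of $C$, we have $\sum_is_ir_i=A_n-C(s)$. Expanding the score gives $\sum_is_ir_i=(2-\epsilon_n)k+\sigma(s)$. Together these yield the exact identity
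$$C(s)+\sigma(s)=\tfrac12S_n^\top H^{-1}S_n+(2-\epsilon_n)(L_n-k).\tag{4}$$
We also record that any vector of bounded cost satisfies
$$\sum_i|s_i-s_i^*|\le\#\{i:|r_i|\le n^{-1/2}\}+\sqrt n\,C(s)=O(\sqrt n).\tag{5}$$

**Lemma 10 (Quadratic Cost).** *Fix $B>0$ and $u\in\mathbb R$. Uniformly over balanced fractional matches with $k\ge L_n-B$ pairs,*
$$D_V(s)=-S+o(1),\qquad T_n(s)=G+D_R(s)/m+o(1),$$
$$uD_R(s)-\tfrac12u^2\rho^2+\sigma(s)\le2(L_n-k)+o(1).\tag{6}$$
*In particular, $k\le L_n+o(1)$. If $L_n-k\to g\ge0$, then $|D_R(s)|\le2\rho\sqrt g+o(1)$.*

*Proof.* By (4), the quantities $C(s)$, $\sigma(s)$ and $L_n-k$ are bounded. Consider the coordinates of $\sum_is_iV_i$:

- The first coordinate is zero.
- If $b_j\ne0$, coordinate $j$ equals $\operatorname{sign}(b_j)\big(k(\delta_{n,j}-\delta_j)-\sigma_j\big)$.
- If $b_j=\delta_j=0$, coordinate $j$ has modulus at most $k\delta_{n,j}$.

All of these are $o(\sqrt n)$, so $D_V(s)=-S+o(1)$.

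An affine function on the cube is maximized at a vertex. Hence $\theta^\top D(s)-C(s)\le\Lambda_n(\gamma\theta,\gamma)/\gamma$. Letting $n\to\infty$ and then $\gamma\to\infty$ gives
$$\theta^\top D(s)-C(s)\le\tfrac12\theta^\top\Omega\theta+o(1).$$
At $\theta=\theta_u$ this reads $c_S+uD_R(s)-\frac12u^2\rho^2\le C(s)+o(1)$. Combining it with (4) proves (6).

Taking $u=0$ gives the bound on $k$. Taking $u=\pm1$ shows that $D_R$ is bounded. The last claim follows from $\inf_{u>0}(2g/u+u\rho^2/2)=2\rho\sqrt g$.

Finally, $k(\hat\tau(s)-\tau^*)=\sum_is_iW_i=\sum_is_iR_i+o(\sqrt n)$ and $k/n\to m$. This gives the formula for $T_n$. ∎

### A.5 Repairing an Approximate Match

For $s\in\{0,1\}^n$ and a target $k$, define the *defect* $\ell(s)$ as one plus the largest of the following quantities:

- $|\sum_{Z_i=z}s_i-k|$, for $z=\pm1$;
- $|k\delta_{n,j}-\operatorname{sign}(b_j)I_j(s)|$, for $b_j\ne0$;
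- $(|I_j(s)|-k\delta_{n,j})_+$, for $b_j=\delta_j=0$.

**Lemma 11 (Repair).** *Let $L_n-k_n\to g\in\mathbb R$, and fix $\eta>0$ and a sequence $\ell_n=o(\sqrt n)$. There is $K$ such that the following holds for large $n$. If $s\in\{0,1\}^n$ satisfies*
$$C(s)\le c_S+2g-\eta\qquad\text{and}\qquad\ell(s)\le\ell_n,$$
*then some balanced fractional match $s'$ with $k_n$ pairs differs from $s$ in at most $c\,\ell(s)$ coordinates, all with $|r_i|\le2K/\sqrt n$. If $k_n$ is an integer, $s'$ is binary. The constant $c$ depends only on $\delta$ and the law of $(Z,X)$.*

*Proof.* Write $k=k_n$ and $J'=J\setminus\{j_0\}$. Fix $0<\eta'\le\min\{1,\eta/(4\|b\|_1)\}$.

**Available units.** Each threshold hyperplane is a graph over $x'$ and meets the open set $\mathcal X$. So there are fixed cubes $Q_z\subset\mathbb R^{J'}$, of half-side $\omega>0$, such that $\nu(Z=z,\,X_{J'}\in\Gamma)>0$ for every open subcube $\Gamma\subset Q_z$. For every dyadic cell of $Q_z$, fix a continuous $\chi$ with $0\le\chi\le1$ and $\nu(\chi)>0$, supported on the units of group $z$ in that cell. If $J'$ is empty, each group has a single cell.

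Use the dyadic cells of a side $\kappa\le\min\{\eta'/2,\omega/4\}$. For each sign, each cell contains at least $(K\nu(\chi)-o(1))\sqrt n$ units with $K<\pm\sqrt n\,r_i<2K$. At most $C(s)\sqrt n/K$ of these have $s_i\ne s_i^*$. For $K$ large, every cell therefore offers at least $\sqrt n$ units that can be added and $\sqrt n$ units that can be removed. We will use only $o(\sqrt n)$ of them.

**Group sizes.** Add or remove available units until both groups have size $k$. If $k$ is not an integer, use one fractional change in each group. This takes $O(\ell(s))$ changes, and it moves each $I_j$, $j\in J'$, by $O(\ell(s))$.

**Coordinates in $J'$.** If $b_j\ne0$, set the target $y_j=\operatorname{sign}(b_j)(k\delta_{n,j}-\eta')$. If $b_j=0$, let $y_j$ be the point of $[-k\delta_{n,j}+\eta',\,k\delta_{n,j}-\eta']$ closest to the current $I_j$. The error $e=y-I_{J'}$ satisfies $\|e\|_\infty=O(\ell(s))$.

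Let $\bar x$ be the center of $Q_1$, and let $e'$ be $e$ clipped coordinatewise to $[-\omega,\omega]$. Add a treated unit from the cell of $\bar x+e'$, and remove one from the cell of $\bar x$. Group sizes are unchanged, and the new error has norm at most $(\|e\|_\infty-\omega)_++2\kappa$. After $O(\ell(s))$ such swaps the error is at most $\eta'$. Call the result $s'$.

The implied constants in these two steps depend only on the cubes $Q_z$. Since $k\delta_{n,j}\to\infty$, all constraints in $J'$ now hold. Those with $b_j\neq0$ have $0\le\sigma_j(s')\le2\eta'$.

**Coordinate $j_0$.** We made $o(\sqrt n)$ changes, each of cost at most $2K/\sqrt n$. So $C(s')=C(s)+o(1)$. Identity (4) now gives
$$\eta-2\eta'\|b\|_1-o(1)\ \le\ |b_{j_0}|\,\sigma_{j_0}(s')\ \le\ c_S+2g+o(1).$$
Thus $\sigma_{j_0}(s')$ is positive and bounded, and constraint $j_0$ holds.

**Coordinates outside $J$.** By (5) and Cauchy–Schwarz, $I_j(s')-I_j(s^*)=O(n^{3/4})$. Also $I_j(s^*)/n\to\mathbb E[s^*ZX_j]$; this is one more law of large numbers, which we include in the coupling of Appendix A.3. These constraints therefore hold by Assumption 2. ∎

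### A.6 Counting Matches

**Lemma 12 (Entropy).** *Let $L_n-k_n\to g>0$ and $u^2\rho^2<4g$. Put*
$$\mathcal H(u)=\pi\sqrt{q\,(4g-u^2\rho^2)/3}.$$
*For large $n$ there is a balanced fractional match with $k_n$ pairs. If the $k_n$ are integers, then among the balanced matches with $k_n$ pairs:*

1. *at least $e^{\sqrt n(\mathcal H(u)-o(1))}$ have $D_R(s)=u\rho^2+o(1)$;*
2. *at most $e^{\sqrt n(\mathcal H(u)+o(1))}$ have $uD_R(s)\ge u^2\rho^2$.*

*Proof.* Define $\gamma_0>0$ by $q\pi^2/(6\gamma_0^2)=2g-u^2\rho^2/2$. Then $\mathcal H(u)=q\pi^2/(3\gamma_0)$.

**Upper bound.** By (4) and Lemma 10, every match counted in part 2 satisfies
$$\theta_u^\top D(s)-C(s)\ge c_S+u^2\rho^2-2g-o(1).$$
Keep only these terms in the sum defining $\Lambda_n(\gamma_0\theta_u,\gamma_0)$. By (3), the logarithm of their number, divided by $\sqrt n$, is at most
$$\gamma_0\big(2g-\tfrac12u^2\rho^2\big)+\frac{q\pi^2}{6\gamma_0}+o(1)=\mathcal H(u)+o(1).$$

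**Lower bound.** Fix $\gamma>\gamma_0$. Draw $s\in\{0,1\}^n$ with probability
$$\exp\Big(\sqrt n\,\big[\gamma\theta_u^\top D(s)-\gamma C(s)-\Lambda_n(\gamma\theta_u,\gamma)\big]\Big).\tag{7}$$
This is selective removal with a soft threshold on the tilted score $r+\theta_u^\top\xi/\sqrt n$.

Under (7), the scaled logarithmic moment generating function of $(D,-C)$ is
$$(\alpha,\alpha')\mapsto\Lambda_n(\gamma\theta_u+\alpha,\gamma+\alpha')-\Lambda_n(\gamma\theta_u,\gamma).$$
By (3), it converges near the origin to a differentiable function. Chernoff's bound then shows that $(D,-C)$ concentrates at the gradient of that function at the origin. So, with probability at least $1/2$ and for a suitable common $o(1)$,
$$D(s)=(-S,\,u\rho^2)+o(1),\qquad C(s)=c_S+\tfrac12u^2\rho^2+\frac{q\pi^2}{6\gamma^2}+o(1).\tag{8}$$
Substituting (8) into (7), each such vector has probability $\exp(-\sqrt n\,[q\pi^2/(3\gamma)+o(1)])$. Hence there are at least $\exp(\sqrt n\,[q\pi^2/(3\gamma)-o(1)])$ of them.

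We check the hypotheses of Lemma 11 for these vectors. Since $\gamma>\gamma_0$, their cost is below $c_S+2g$ by a fixed margin. By (8), $\sum_is_iV_i=o(\sqrt n)$. Therefore
$$\sum_is_i=A_n-C(s)+\lambda^\top\sum_is_iV_i=2k_n+o(\sqrt n).$$
These two estimates, together with $\delta_n-\delta=o(n^{-1/2})$, give $\ell(s)=o(\sqrt n)$ uniformly.

Lemma 11 now turns each $s$ into a balanced $s'$ with $k_n$ pairs. It changes $o(\sqrt n)$ coordinates in the strip $|r_i|\le2K/\sqrt n$. This strip holds $O(\sqrt n)$ units, and the sum of $R_i^2$ over it is $O(\sqrt n)$. By Cauchy–Schwarz, $D_R(s')=D_R(s)+o(1)$.

Each $s'$ has only $e^{o(\sqrt n)}$ preimages, because that bounds the number of subsets of size $o(\sqrt n)$ in a set of size $O(\sqrt n)$. Letting $\gamma\downarrow\gamma_0$ along a diagonal sequence proves part 1. ∎

### A.7 Proofs of the Main Results

*Proof of Proposition 4.* Apply Lemma 12 with $u=0$ and $k_n=L_n-g$, for arbitrary $g>0$. Together with Lemma 10, this gives $\tilde k_n=L_n+o(1)$. Since $0<U<1$, it follows that $U_n\to U$ and that eventually $\lfloor\tilde k_n\rfloor=\lfloor L_n\rfloor$.

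Lemma 12 with $k_n=\lfloor L_n\rfloor$ and $g=U$ gives a balanced match with that many pairs. As $M_n\le\tilde k_n$, we conclude that $M_n=\lfloor\tilde k_n\rfloor$. The joint limit follows from Lemma 9. ∎

In the next two proofs, $k_n=M_n-t$ and $g=t+U$.

*Proof of Theorem 5.* The two parts of Lemma 12 at $u=0$ give
$$n^{-1/2}\log|\mathcal M_n(t)|\to\mathcal H(0)=2\pi\sqrt{qg/3}.$$
If $\rho=0$, then $D_R=o(1)$ on all of $\mathcal M_n(t)$ by Lemma 10. If $\rho>0$, apply part 2 at $\pm u$ for a small $u>0$. The fraction of matches with $|D_R|\ge u\rho^2$ is at most $2e^{\sqrt n(\mathcal H(u)-\mathcal H(0)+o(1))}$, which tends to zero. The formula for $T_n$ in Lemma 10 completes the proof. ∎

*Proof of Theorem 6.* By Lemma 10, $|D_R|\le2\rho\sqrt g+o(1)$ on $\mathcal M_n(t)$. By Lemma 12, each value $u\rho^2$ with $u^2\rho^2<4g$ is attained up to $o(1)$. These values are dense in $[-2\rho\sqrt g,\,2\rho\sqrt g]$. Since $T_n=G+D_R/m+o(1)$ uniformly, part 1 follows.

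For part 2 we return to the original samples. Let $\bar Y=\mathbb E[Y\mid Z,X]$. It is continuous on $\mathcal X$ by the proof of Lemma 8, and with Jensen's inequality this shows that $(Z,X,\bar Y)$ satisfies Assumption 1. Replacing $Y$ by $\bar Y$ leaves $\tau^*$, $\beta$, $U_n$ and $\mathcal M_n(t)$ unchanged. It replaces $R$ by $\bar R=\mathbb E[R\mid Z,X]$.

The previous paragraph therefore shows that the extreme values of $D_{\bar R}$ on $\mathcal M_n(t)$ are $\pm2\bar\rho\sqrt{t+U_n}+o_p(1)$. Maximizing or minimizing $D_{\bar R}$ is a blind rule.

It remains to compare $D_R$ with $D_{\bar R}$ for an arbitrary blind rule. Condition on $(Z_i,X_i)_{i\le n}$ and on the rule's randomness. The difference then has mean zero and variance
$$n^{-1}\sum_i|s_i-s_i^*|\operatorname{Var}(Y_i\mid Z_i,X_i).$$
By (5), Cauchy–Schwarz and $\mathbb EY^4<\infty$, this is $O_p(n^{-1/4})$. Hence $T_n(s)=G_n+D_{\bar R}(s)/m+o_p(1)$, which proves part 2. ∎

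*Proof of Theorem 7.* We use the coupling again. Since $\tilde k_n=L_n+o(1)$, Lemma 10 gives $D_R(\tilde s)=o(1)$ and $\sigma(\tilde s)=o(1)$. By (4), $C(\tilde s)=c_S+o(1)$.

Apart from the bounds $0\le s_i\le1$, the relaxation has $2d+1$ constraints. So the vertex $\tilde s$ has at most $2d+1$ fractional coordinates. Replace these by the corresponding $s_i^*$, which does not increase the cost. Relative to $k_n=M_n$, the resulting binary vector has defect at most $c'(1+\max_i|X_i|)$, where $c'$ depends only on $d$ and $\delta$.

Apply Lemma 11 with $g=\eta=U$. It gives an optimal match that differs from $\tilde s$ in at most $c(1+\max_i|X_i|)=o(n^{1/4})$ coordinates. The algorithm's output $s$ is at least as close to $\tilde s$. Since $\max_i|R_i|=o(n^{1/4})$, we get $D_R(s)=D_R(\tilde s)+o(1)=o(1)$. Lemma 10 now gives $T_n(s)=G_n+o(1)$. ∎
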